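\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\He}{\mathrm{He}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\title{\textbf{Correcting the Winner's Curse at Every Stopping Time:
Sharp Limits for Selection Charges in Dose-Ranging Trials}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trial that reports its best-looking dose overstates the best true effect.
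De la Pe\~na, Lin, Alemayehu and de la Pe\~na remove this optimism by subtracting a
selection charge, and on the cumulative scale their guarantee holds at every bounded
stopping time. The price is an overcorrection when doses are nearly tied. We determine
how small that price can be, over all possible charges, for a fixed number $K$ of doses
in a balanced trial with independent arms and at most $T$ subjects per arm. For binary
outcomes, the least worst-case overcorrection is asymptotic to
$\beta_K\sqrt{T/(2\log_2\log T)}$. Here $\beta_K$ is a constant of approximation theory,
and $\sqrt2\,\beta_2$ is Bernstein's constant. The order $\sqrt T$ of the selection
premium can therefore be beaten, but only by a factor of order $\sqrt{\log\log T}$,
even with unlimited variance. By contrast, the overcorrection can be kept bounded at a
single fixed look. If the mean squared error at stopping times may not exceed $vT$,
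with $v\le T$ large, the same formula holds with $\log\log v$ in place of $\log\log T$.
This second statement also covers Gaussian outcomes with known common variance, up to
scaling. Under optional stopping, reducing the overcorrection to $\varepsilon\sqrt T$
thus costs a mean squared error doubly exponential in $\varepsilon^{-2}$.
\end{abstract}

\section{Introduction}

\subsection{The estimation problem}
A trial compares $K\ge2$ doses with one control. Each update adds one outcome to every
arm, and all outcomes are independent. Our notation is as follows.
\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$T$ & largest number of subjects per arm\\
$X_{t,k}$, $\mu_k$ & outcome of arm $k$ at update $t$, and its mean; arm $0$ is the control\\
$U_{t,k}$ & cumulative outcome $X_{1,k}+\dots+X_{t,k}$\\
$\mu_*$, $\delta_*$ & best dose mean $\max_{1\le k\le K}\mu_k$, and best effect $\mu_*-\mu_0$\\
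$\cF_t$ & information available after update $t$\\
\bottomrule
\end{tabular}
\end{center}
In the \emph{binary model}, $X_{t,k}\sim\operatorname{Bernoulli}(\mu_k)$ with
$\mu\in[0,1]^{K+1}$. In the \emph{Gaussian model}, $X_{t,k}\sim N(\mu_k,1/4)$ with
$\mu\in\R^{K+1}$. Any known common variance can be rescaled to $1/4$, and this value
gives the two models the same constants. Maxima over $k$ range over the doses, $\log$
is the natural logarithm, and $|\cdot|$ is the Euclidean norm.

The raw score $\max_kU_{t,k}-U_{t,0}$ overestimates $t\delta_*$ on average. A
\emph{charge} is any process $A=(A_t)_{1\le t\le T}$ in which $A_t$ is a function of
the data through update $t$, integrable under every $\mu$. It gives the corrected score
\[
Y_t:=\max_kU_{t,k}-U_{t,0}-A_t .
\]
A charge need not be predictable, monotone or nonnegative. Every sequential estimator
of $t\delta_*$ is therefore a corrected score.

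\subsection{Statistical guarantee}
Call a charge \emph{safe} if no stopping rule can make its score optimistic:
\begin{equation}\label{eq:safe}
\E_\mu(Y_\tau-\tau\delta_*)\le0
\qquad\text{for all $\mu$ and all stopping times $1\le\tau\le T$.}
\end{equation}
The \emph{overcharge} of a safe charge is
$\sup_{\mu,\tau}\E_\mu(\tau\delta_*-Y_\tau)$. The charge has \emph{budget}
$v\in(0,\infty]$ if
\begin{equation}\label{eq:budget}
\sup_{\mu,\tau}\E_\mu(Y_\tau-\tau\delta_*)^2\le vT .
\end{equation}
The value $v=\infty$ imposes no restriction. We study
\[
\Omega_K(T,v):=\text{the infimum of the overcharge over safe charges with budget $v$.}
\]
Subtracting a constant converts any two-sided bias bound into \eqref{eq:safe}. Thus
$\Omega_K(T,\infty)/2$ is also the minimax absolute bias under optional stopping.
Theorem~\ref{thm:main} finds the asymptotics of $\Omega_K$ for fixed $K$, including the
constant. In the binary model it covers all large budgets, and in the Gaussian model it
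covers large budgets $v\le T$.

\subsection{The current approach}
De la Pe\~na, Lin, Alemayehu and de la Pe\~na \cite{source} take $A_t$ to be the
accumulated selection premium of \cite{premium}, the predictable drift of the running
maximum when all dose means are equal. Their Proposition~5.6 shows that this charge is
safe. (Their binary charge depends on a candidate margin. Its version at margin zero is
the largest one and involves no unknown parameter.)

The overcharge of the selection premium is at most $\sup_\mu\E_\mu A_T$. This is
$O(\sqrt T)$ for Gaussian outcomes, and also for response probabilities bounded away
from $0$ and $1$. The reason is that the premium is appreciable only when two
cumulative scores are close, which has probability $O(t^{-1/2})$ at update $t$.

The selection premium satisfies more than \eqref{eq:safe}: it makes $Y_t-t\delta_*$ a
supermartingale. Under that requirement, a two-point argument shows that the order
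$\sqrt T$ is necessary for binary outcomes (Proposition~\ref{prop:drift}). If only one
fixed look is protected, the answer is very different. Every polynomial of degree at
most $T$ in each $\mu_k$ then has an unbiased estimator, so Jackson's theorem gives
overcharge $O(1)$. The stopping-time guarantee \eqref{eq:safe} lies between these two
requirements, and neither argument determines its cost.

\subsection{Related work}
\paragraph{Bias of a maximum at a fixed sample size.}
Blumenthal and Cohen \cite{BC} studied estimation of the larger of two normal means.
Hirano and Porter \cite{HP} ruled out locally unbiased estimation of nondifferentiable
functionals, and showed that removing the bias forces the variance to diverge. General
bias--variance inequalities are given in \cite{DSH}. These results do not give a
positive floor on the bias when the variance is unrestricted. Our binary lower bound
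does, and the floor comes from optional stopping.

\paragraph{Approximation of nonsmooth functionals.}
Replacing a nonsmooth target by a trigonometric or algebraic polynomial, and estimating
the replacement without bias, is the method of Lepski, Nemirovski and Spokoiny
\cite{LNS} and of Cai and Low \cite{CL}. Hermite polynomials and Bernstein's constant
already appear in \cite{CL}. We borrow this outline. At a fixed Gaussian look it gives
overcharge $\varepsilon\sqrt T$ with mean squared error $T\exp\{O(\varepsilon^{-2})\}$.
What is new here is the cost of estimating a polynomial at all stopping times at once,
which turns out to be exponentially larger.

\paragraph{Adaptive stopping and supermartingales.}
Shin, Ramdas and Rinaldo \cite{SRR} analyze the sign of the bias of sample means under
adaptive stopping and choosing. They do not optimize over estimators. Scores that
follow a predictably chosen dose correspond to prediction with stochastic experts,
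where following the leader is minimax \cite{Kot,HJL}. In testing, validity at all
stopping times is known to be a weaker requirement than the supermartingale property
\cite{RRLK}. Our results measure the corresponding gap for the winner's curse.

\section{The least overcharge and Bernstein's constant}

\subsection{The approximation constant}
Write $f(y):=\max_ky_k$ for $y\in\R^K$. A continuous function of polynomial growth has
\emph{bandwidth} $\omega$ if its distributional Fourier transform is supported in
$\{|\eta|\le\omega\}$. By the Paley--Wiener--Schwartz theorem
\cite[Theorem~7.3.1]{Hor}, this holds exactly when it extends to an entire function
bounded by $C(1+|z|)^Ce^{\omega|\Im z|}$ for some $C$. Define
\begin{equation}\label{eq:beta}
\beta_K:=\inf\Bigl\{\sup_{y\in\R^K}|f(y)-F(y)|:\ F\text{ is real and has bandwidth }1\Bigr\}.
\end{equation}
Convolving the Lipschitz function $f$ with a Schwartz kernel of bandwidth $1$ and
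integral $1$ shows that $\beta_K<\infty$.

The same infimum for $|u|$ on $\R$ is Bernstein's constant $\beta=0.280169\ldots$; see
\cite{Lub,VC}. Restricting $F$ to the line $u(1,-1,0,\dots,0)/\sqrt2$ gives
$\beta_K\ge\beta/\sqrt2$. The identity $\max(y_1,y_2)=(y_1+y_2)/2+|y_1-y_2|/2$ then
gives $\beta_2=\beta/\sqrt2$.

Since $f$ is positively homogeneous, for every $\beta'>\beta_K$ and $\omega>0$ there is
a real function $F_\omega$ of bandwidth $\omega$ with
\begin{equation}\label{eq:Fomega}
\sup_y|f(y)-F_\omega(y)|\le\beta'/\omega .
\end{equation}

\subsection{The frontier}
\begin{theorem}[Least overcharge under optional stopping]\label{thm:main}
Fix $K\ge2$ and put $m:=\min(T,v)$. Assume either the binary model, with $v=\infty$
allowed, or the Gaussian model with $v\le T$. Then, as $m\to\infty$,
\begin{equation}\label{eq:main}
\boxed{\quad
\Omega_K(T,v)=\{\beta_K+o(1)\}\sqrt{\frac{T}{2\log_2\log m}}.
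\quad}
\end{equation}
In particular, for two doses with binary outcomes,
\[
\Omega_2(T,\infty)\sim\frac\beta2\sqrt{\frac T{\log_2\log T}},
\qquad \frac\beta2=0.14008\ldots .
\]
\end{theorem}

Section~\ref{sec:lower} proves the lower bound and Section~\ref{sec:upper} constructs
a matching charge. The two proofs rest on one mechanism. To estimate a polynomial in
the means at all stopping times, each additional degree roughly squares the normalized
variance. The budget caps this variance at $v$, and binary outcomes in effect cap it at
a power of $T$. About $d=\log_2\log m$ degrees are therefore available. Polynomials of
degree $d$ resolve frequencies up to $\sqrt{2d}$ under the Gaussian weight, and
\eqref{eq:Fomega} converts that frequency into a bias.

\begin{corollary}[Cost of a smaller overcharge]\label{cor:cost}
In either model, let $v(\varepsilon)$ be the infimum of the finite budgets $v$ with
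$\limsup_{T\to\infty}\Omega_K(T,v)/\sqrt T\le\varepsilon$. Then
\[
\log v(\varepsilon)=2^{\{\beta_K^2/2+o(1)\}/\varepsilon^2}\qquad(\varepsilon\downarrow0).
\]
\end{corollary}
\begin{proof}
The limit superior is nonincreasing in $v$. By \eqref{eq:main}, it is asymptotic to
$\beta_K(2\log_2\log v)^{-1/2}$ as $v\to\infty$. Invert this relation.
\end{proof}

\subsection{Two boundary cases}
The next two propositions use standard arguments and put the theorem in context. The
first shows that the gain over $\sqrt T$ is unavailable under the drift condition from
which \cite[Theorem~3.1]{source} builds its e-process.

\begin{proposition}[Drift-bounded charges]\label{prop:drift}
In the binary model, suppose that $Y_t-t\delta_*$, with $Y_0=0$, is a supermartingale
under every $\mu$. Then the overcharge is at least $\sqrt T/30$.
\end{proposition}
\begin{proof}
Let $\epsilon=1/(4\sqrt T)$. Let $\Pr_j$ have $\mu_1=1/2+j\epsilon$, for $j=-1,0,1$,
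and all other means $1/2$. On every history,
$a_t(j):=\epsilon j_+-\E_j(Y_t-Y_{t-1}\mid\cF_{t-1})\ge0$. The conditional mean is
affine in $j$, so $a_t(1)+a_t(-1)=\epsilon+2a_t(0)\ge\epsilon$. The Kullback--Leibler
divergence between $\Pr_1$ and $\Pr_{-1}$ is at most $16T\epsilon^2=1$. Pinsker's
inequality gives $\E_1a_t(1)+\E_{-1}a_t(-1)\ge\epsilon(1-2^{-1/2})$. Sum over $t$ and
take the larger of the two totals.
\end{proof}

The second shows that the Gaussian half of Theorem~\ref{thm:main} needs some
restriction on the budget.

\begin{proposition}[Unrestricted Gaussian charges]\label{prop:gauss}
In the Gaussian model, $\Omega_K(T,\infty)=0$ for every $T$.
\end{proposition}
\begin{proof}
Convolve $F_\omega$ with a real Schwartz function whose Fourier transform equals
$e^{|\eta|^2/8}$ near $\{|\eta|\le\omega\}$. The result $\psi$ grows at most linearly
and satisfies $\E_\mu\psi(X_{t,1:K})=F_\omega(\mu_{1:K})$. By Wald's identity, the score
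$\sum_{u\le t}\{\psi(X_{u,1:K})-X_{u,0}-\beta'/\omega\}$ is safe and has overcharge at
most $2T\beta'/\omega$. Let $\omega\to\infty$.
\end{proof}

\section{From optional stopping to a lower bound}\label{sec:lower}

Fix $0<s<1/\sqrt2$ and $1<r<a<1/(2s^2)$. In this section, $C$ denotes a constant that
depends only on $K,s,r,a$ and may change between occurrences. We take $m$ large and put
\[
d:=\lceil\log_2\log m\rceil+K+1 .
\]
There are two cases. In \emph{Case I}, $v\le T$ and either model holds. In
\emph{Case II}, $v>T$ and the model is binary.

\subsection{Local coordinates and a finite set of configurations}
Consider a safe charge with budget $v$ and overcharge $b\sqrt T$. We may assume
$b\le1$. Write $\Pr_y$ for the law with
\[
\mu_0=\tfrac12,\qquad \mu_k=\tfrac12+\frac{y_k}{2\sqrt T}\quad(1\le k\le K).
\]
The control law is now fixed. We average $Y_t$ over the control data, call the result
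$\bar Y_t$, and let $\cF_t$ denote the dose filtration for the rest of this section.
The process $W_t:=2\bar Y_t/\sqrt T+b$ satisfies
\begin{equation}\label{eq:W}
|\E_y\{W_\tau-\tau f(y)/T\}|\le b,\qquad \E_0W_\tau^2\le(2\sqrt v+1)^2\le9v
\end{equation}
for all stopping times $1\le\tau\le T$. The second bound uses Jensen's inequality.

Let $\He_n$ be the probabilists' Hermite polynomials and set
$h_\alpha(y):=\prod_k\He_{\alpha_k}(y_k/s)/\sqrt{\alpha_k!}$. For a multi-index
$\alpha$, $|\alpha|$ denotes its total degree. We use the inequality \cite{Ind}
\begin{equation}\label{eq:cramer}
|\He_n(u)|\le\sqrt{n!}\,e^{u^2/4},\qquad u\in\R .
\end{equation}

Let $N\in\{d+1,d+2\}$ be odd. Let $\nu$ be the $K$-fold product of the $N$-point Gauss
quadrature rule for the normal law with mean $0$ and variance $s^2$, and let $\cN$ be
its set of $N^K$ nodes. The following facts are classical \cite{Sze}.
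\begin{enumerate}
\item The radius $R:=\max_{y\in\cN}|y|$ satisfies $1\le R\le C\sqrt d$.
\item The origin is a node, and
$\nu\{0\}=\{\sum_{n<N}\He_n(0)^2/n!\}^{-K}\ge N^{-K}$.
\item The polynomials $h_\alpha$ with $|\alpha|\le d$ are orthonormal in $L^2(\nu)$.
\item Gauss quadrature never overestimates an even moment. Hence
$\int e^{a|y|^2}d\nu\le(1-2as^2)^{-K/2}$.
\end{enumerate}
Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of
$L^2(\nu)$. Let $Q_j$ be the orthogonal projection onto the complement of the
polynomials of total degree less than $j$, with $Q_0$ the identity. Since $R^2=o(T)$,
the laws $\Pr_y$ with $|y|\le R$ are well defined and mutually equivalent on $\cF_T$.

\subsection{Stopping makes the forecasts agree}
A score with small bias at all stopping times must stay close to a forecast of its own
final value, whichever configuration is used to make the forecast. The next lemma turns
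this into an almost-sure bound.

\begin{lemma}[Bounded disagreement]\label{lem:stop}
There is a stopping time $\tau$ with the following properties. Put $\Phi:=W_\tau$,
$g(y):=\E_y\Phi$ and $\phi_t(y):=\E_y(\Phi\mid\cF_t)$. Then $\|g\|\le C$, and for some
$\Lambda\le d^C$,
\begin{align}
|g(x)-f(x)|&\le b+1/d&&(x\in\R^K,\ |x|\le1),\label{eq:gf}\\
\|\phi_t-\phi_t(0)\|&\le\Lambda\quad\text{almost surely}&&(0\le t\le T).\label{eq:agree}
\end{align}
\end{lemma}
\begin{proof}
For $y\in\cN$ and $1\le t\le T$, define
\[
e_t(y):=\E_y(W_T\mid\cF_t)-W_t-(1-t/T)f(y).
\]
Given a stopping time $\sigma$ and $B\in\cF_\sigma$, let $\sigma_B$ equal $\sigma$ on
$B$ and $T$ elsewhere. Comparing \eqref{eq:W} at $T$ and at $\sigma_B$ gives
$|\E_y\{e_\sigma(y)\mathbf 1_B\}|\le2b$. Hence $\E_y|e_\sigma(y)|\le4$.

Let $S_t(y)$ be the Snell envelope of $|e_t(y)|$ under $\Pr_y$. It is a nonnegative
supermartingale with $\E_yS_1(y)\le4$. Put $\lambda(y):=d^{C_1}e^{a|y|^2/2}$, where
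$C_1$ is chosen below, and $B_y:=\{\max_tS_t(y)>\lambda(y)\}$. Ville's inequality gives
$\Pr_y(B_y)\le4/\lambda(y)$.

For $|x|\le1$ and $y\in\cN$,
\[
\E_y(d\Pr_x/d\Pr_y)^r\le\exp\bigl[\{1+o(1)\}\,r(r-1)|x-y|^2/2\bigr].
\]
This is exact, without the $o(1)$, in the Gaussian model. In the binary model, each
observation from dose $k$ contributes a factor $\E_y(1+\Delta)^r$, where
$\E_y\Delta=0$, $\E_y\Delta^2=(x_k-y_k)^2/(T-y_k^2)$ and $\Delta=o(1)$ uniformly. The
bound follows from Taylor's formula. Because $r<a$, H\"older's inequality yields
\[
\Pr_x(B_y)\le\{C\,\Pr_y(B_y)\,e^{a|y|^2/2}\}^{1-1/r}\le(4Cd^{-C_1})^{1-1/r}.
\]

Let $\tau$ be the first $t$ at which $S_t(y)>\lambda(y)$ for some $y\in\cN$, or $T$ if
there is none. For a sufficiently large constant $C_1$, a union bound gives
$\Pr_x(\tau<T)\le1/d$. Together with \eqref{eq:W}, this proves \eqref{eq:gf}. Also
$|g(y)|\le1+|y|$ on $\cN$, so $\|g\|\le C$ and \eqref{eq:agree} holds at $t=0$.

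On $\{t\ge\tau\}$, $\phi_t(y)=W_\tau$ does not depend on $y$. On $\{1\le t<\tau\}$,
optional sampling of $\E_y(W_T\mid\cF_t)$ gives
\[
\phi_t(y)-W_t=e_t(y)-\E_y\{e_\tau(y)\mid\cF_t\}+f(y)\,\E_y(\tau-t\mid\cF_t)/T .
\]
The first two terms are each at most $S_t(y)\le\lambda(y)$ in absolute value.
Therefore $|\phi_t(y)-\phi_t(0)|\le2\lambda(y)+2\lambda(0)+|y|\le5\lambda(y)$. Finally,
$\|\lambda\|\le d^C$ by the fourth property of $\nu$.
\end{proof}

\subsection{One update}
Let $\xi_{t,k}:=2X_{t,k}-1$. For $z\in\mathbb C^K$, the one-step likelihood ratio
against $\Pr_0$ is
\[
L_t(z)=\prod_k\Bigl(1+\frac{z_k\xi_{t,k}}{\sqrt T}\Bigr)
\qquad\text{or}\qquad
L_t(z)=\exp\sum_k\Bigl(\frac{z_k\xi_{t,k}}{\sqrt T}-\frac{z_k^2}{2T}\Bigr),
\]
according to the model. In both models $\E_0|L_t(z)|^2\le e^{|z|^2/T}$. The
decomposition $L_t(z)=1+T^{-1/2}\sum_kz_k\xi_{t,k}+\tilde L_t(z)$ is orthogonal in
$L^2(\Pr_0)$, so
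\begin{equation}\label{eq:Lrem}
\E_0|\tilde L_t(z)|^2\le(|z|^2/T)^2\qquad(|z|\le R).
\end{equation}

We have $\Phi\in L^2(\Pr_0)$, by \eqref{eq:W} in Case~I and because the sample space is
finite in Case~II. By \eqref{eq:agree}, every $\phi_t(y)$ with $y\in\cN$ is also in
$L^2(\Pr_0)$. Define
\begin{gather*}
D_t(y):=\phi_t(y)-\E_0\{\phi_t(y)\mid\cF_{t-1}\},\qquad
\sigma_{t,k}(y):=\E_0\{D_t(y)\xi_{t,k}\mid\cF_{t-1}\},\\
\Gamma_t(z,y):=\E_0\{D_t(y)L_t(z)\mid\cF_{t-1}\}.
\end{gather*}
Since $\phi_{t-1}(y)=\E_0\{\phi_t(y)L_t(y)\mid\cF_{t-1}\}$,
\begin{equation}\label{eq:step}
\phi_t(y)=\phi_{t-1}(y)+D_t(y)-\Gamma_t(y,y).
\end{equation}

\begin{lemma}[Linear part and remainder]\label{lem:step}
For $|z|\le R$ and $y\in\cN$,
\begin{equation}\label{eq:Gamma}
\Gamma_t(z,y)=T^{-1/2}\sum_kz_k\sigma_{t,k}(y)+\pi_t(z)+\rho_t(z,y).
\end{equation}
Here $\pi_t=0$ in Case~I, and $\pi_t$ is a polynomial of degree at most $K$ in Case~II.
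Moreover $|\rho_t(z,y)|\le|z|^2w_t(y)/T$, where $\sum_t\E_0\|w_t\|^2\le d^CT$.
\end{lemma}
\begin{proof}
Put $\tilde D_t:=D_t$ in Case~I and $\tilde D_t:=D_t-D_t(0)$ in Case~II. Set
\[
\rho_t(z,y):=\E_0\{\tilde D_t(y)\tilde L_t(z)\mid\cF_{t-1}\},\qquad
w_t(y)^2:=\E_0\{\tilde D_t(y)^2\mid\cF_{t-1}\}.
\]
In Case~II, the remaining term $\pi_t(z)=\E_0\{D_t(0)\tilde L_t(z)\mid\cF_{t-1}\}$ has
degree at most $K$, because $L_t(z)$ does. The bound on $\rho_t$ follows from
\eqref{eq:Lrem}. By \eqref{eq:agree}, $\|D_t-D_t(0)\|\le2\Lambda$, which bounds $w_t$ in
Case~II. In Case~I we also use that the $D_t(0)$ are the $\Pr_0$-martingale differences
of $\Phi$, so
\begin{equation}\label{eq:D0}
\sum_t\E_0D_t(0)^2\le9v\le9T.\qedhere
\end{equation}
\end{proof}

\subsection{The square-root recursion}
Let
\[
\Sigma_j:=\sum_{t=1}^T\E_0\|Q_jD_t\|^2 .
\]
This finite quantity measures the fluctuation of the forecasts in degrees $j$ and
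above. Since the forecasts stay bounded modulo constants, fluctuation must be cancelled
by drift. The leading drift in degree $j$ comes from fluctuation in degree $j-1$. This
balance produces the iterated logarithm.

\begin{lemma}[Fluctuation in high degrees]\label{lem:energy}
$\Sigma_{d-1}\le d^C$.
\end{lemma}
\begin{proof}
Take $j\ge1$ in Case~I and $j\ge K+1$ in Case~II. Put $\psi_t:=Q_j\phi_t$ and
$\gamma_t(y):=\Gamma_t(y,y)$. Then $\|\psi_t\|\le\Lambda$, and $\psi_T=0$ because
$\phi_T=\Phi$ is constant in $y$. Since $\gamma_t$ is predictable and $D_t$ is
conditionally centered, \eqref{eq:step} gives
\begin{align*}
\E_0\|\psi_t\|^2&=\E_0\|\psi_{t-1}-Q_j\gamma_t\|^2+\E_0\|Q_jD_t\|^2\\
&\ge\E_0\|\psi_{t-1}\|^2-2\Lambda\,\E_0\|Q_j\gamma_t\|+\E_0\|Q_jD_t\|^2 .
\end{align*}
Summing over $t$ yields $\Sigma_j\le2\Lambda\sum_t\E_0\|Q_j\gamma_t\|$.

Multiplication by $y_k$ raises degree by one, so $Q_j(y_ku)=Q_j(y_kQ_{j-1}u)$. Also
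$Q_j\pi_t=0$. Thus \eqref{eq:Gamma} implies
\[
\|Q_j\gamma_t\|\le RT^{-1/2}\sum_k\|Q_{j-1}\sigma_{t,k}\|+R^2T^{-1}\|w_t\| .
\]
By the conditional Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sigma}
\sum_t\E_0\|Q_{j-1}\sigma_{t,k}\|^2\le\Sigma_{j-1}.
\end{equation}
Applying Cauchy--Schwarz to the sum over $t$ gives
$\Sigma_j\le2\Lambda(KR\sqrt{\Sigma_{j-1}}+R^2d^C)$. Hence there is a constant $C_0$,
independent of $j$, with
\begin{equation}\label{eq:rec}
1+\Sigma_j\le d^{C_0}\sqrt{1+\Sigma_{j-1}} .
\end{equation}

We next show that $1+\Sigma_1\le d^Cm$. In Case~II, $m=T$ and
$\Sigma_1\le4\Lambda^2T$. In Case~I, $m=v$, and $\nu\{0\}\ge N^{-K}$ gives
$\|u\|\le|u(0)|+(1+N^{K/2})\|Q_1u\|$ for every $u$. With \eqref{eq:D0}, this shows
$1+\Sigma_0\le d^C(v+\Sigma_1)$. Now \eqref{eq:rec} at $j=1$ gives
$1+\Sigma_1\le d^C(\sqrt v+\sqrt{\Sigma_1})$, and the claim follows.

Finally, $\Sigma_K\le\Sigma_1$. Iterating \eqref{eq:rec} from $j=K+1$ to $j=d-1$ gives
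\[
1+\Sigma_{d-1}\le d^{2C_0}(d^Cm)^{2^{-(d-1-K)}} .
\]
Since $2^{d-1-K}\ge\log m$, the right side is at most a fixed power of $d$.
\end{proof}

\subsection{The mean of the score has limited bandwidth}
For complex $z$, write $\E_zV:=\E_0\{V\prod_{t\le T}L_t(z)\}$. Then
$|\E_zV|\le e^{|z|^2/2}(\E_0|V|^2)^{1/2}$, and $g(z)=\E_z\Phi$ is entire.

\begin{lemma}[Growth off the real space]\label{lem:growth}
For $z\in\mathbb C^K$ with $|z|\le1$,
\[
|g(z)|\le d^C\exp(\sqrt d\,|\Im z|/s).
\]
\end{lemma}
\begin{proof}
For $u\in L^2(\nu)$, put
\[
\Pi u(z):=\sum_{|\alpha|<d}\langle u,h_\alpha\rangle h_\alpha(z),\qquad
H(z)^2:=\sum_{|\alpha|\le d}|h_\alpha(z)|^2 .
\]
Then $|\Pi u(z)|\le H(z)\|u\|$, and $\Pi$ reproduces polynomials of degree less than
$d$. Let $\iota_k$ be the $k$th unit multi-index. The Hermite recurrence
$y_kh_\alpha=s\sqrt{\alpha_k+1}\,h_{\alpha+\iota_k}+s\sqrt{\alpha_k}\,h_{\alpha-\iota_k}$
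gives the Christoffel--Darboux identity
\[
z_k\Pi u(z)-\Pi(y_ku)(z)=s\sum_{|\alpha|=d-1}\sqrt{\alpha_k+1}\,
\bigl\{\langle u,h_\alpha\rangle h_{\alpha+\iota_k}(z)
-\langle u,h_{\alpha+\iota_k}\rangle h_\alpha(z)\bigr\}.
\]
Only coefficients of degrees $d-1$ and $d$ appear. By Bessel's inequality,
\begin{equation}\label{eq:comm}
|z_k\Pi u(z)-\Pi(y_ku)(z)|\le s\sqrt d\,H(z)\|Q_{d-1}u\| .
\end{equation}

We have $\Pi\phi_T=\Phi$ and $\phi_0=g$. Telescoping and using \eqref{eq:step} gives
\[
g(z)-\Pi g(z)=\sum_t\E_zJ_t,
\]
where
\[
J_t:=\E_0\{\Pi\phi_t(z)L_t(z)\mid\cF_{t-1}\}-\Pi\phi_{t-1}(z)
=\Pi\{\Gamma_t(z,\cdot)-\gamma_t\}(z).
\]
Substitute \eqref{eq:Gamma}. The terms in $\pi_t$ cancel because $K<d$. The linear
terms have the form \eqref{eq:comm}. Therefore
\[
|J_t|\le H(z)\Bigl\{s\sqrt{d/T}\sum_k\|Q_{d-1}\sigma_{t,k}\|+(1+R^2)T^{-1}\|w_t\|\Bigr\}.
\]
Use $|\E_zJ_t|\le e^{1/2}(\E_0|J_t|^2)^{1/2}$ and sum over $t$ by Cauchy--Schwarz.
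Lemmas~\ref{lem:step} and \ref{lem:energy}, with \eqref{eq:sigma}, give
$|g(z)-\Pi g(z)|\le d^CH(z)$. Since $\|g\|\le C$, we obtain $|g(z)|\le d^CH(z)$.

It remains to bound $H$. Mehler's formula \cite{Sze} states that, for $\theta>0$,
\[
\sum_\alpha e^{-\theta|\alpha|}|h_\alpha(z)|^2
=(1-e^{-2\theta})^{-K/2}
\exp\Bigl\{\frac{|\Re z|^2}{s^2(e^\theta+1)}+\frac{|\Im z|^2}{s^2(e^\theta-1)}\Bigr\}.
\]
Multiply by $e^{\theta d}$ and take $\theta=|\Im z|/(s\sqrt d)+1/d$. This gives
$H(z)^2\le d^C\exp(2\sqrt d\,|\Im z|/s)$ for $|z|\le1$.
\end{proof}

The last step is a normal-family argument, of the kind used in approximation theory to
pass from polynomials to entire functions. It shows that the prefactor $d^C$ has no
effect on the constant.

\begin{lemma}[Local to global approximation]\label{lem:normal}
Let $\omega_n\to\infty$. Let $g_n$ be entire, real on $\R^K$, and satisfy
$|g_n(z)|\le\omega_n^Ce^{\omega_n|\Im z|}$ for $|z|\le1$. If $|g_n-f|\le\epsilon_n$ on
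the real unit ball, then $\liminf_n\omega_n\epsilon_n\ge\beta_K$.
\end{lemma}
\begin{proof}
Pass to a subsequence on which $\omega_n\epsilon_n$ converges to its lower limit. We
may assume that the limit is finite and that $\omega_n\epsilon_n\le M$. Put
$F_n(z):=\omega_ng_n(z/\omega_n)$. Then $|F_n-f|\le\omega_n\epsilon_n$ on the real ball
of radius $\omega_n$.

Fix $x,u\in\R^K$ with $|x|\le\omega_n/2$ and $|u|=1$. On the upper half-disc of radius
$\omega_n/2$, consider
\[
\zeta\longmapsto F_n(x+\zeta u)\,e^{i\zeta}/(\zeta+i).
\]
Its modulus is at most $1+M+|x|$ on the diameter and at most $\omega_n^{C+1}$ on the
arc. The harmonic measure of the arc at $i\eta$ is
$(4/\pi)\arctan(2\eta/\omega_n)\le3\eta/\omega_n$. The two-constants theorem gives
\[
|F_n(x+i\eta u)|\le(1+M+|x|)(1+\eta)\,e^\eta\,\omega_n^{3(C+1)\eta/\omega_n},
\qquad0\le\eta<\omega_n/2 .
\]
The last factor tends to $1$ locally uniformly. By Montel's theorem, a subsequence of
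$F_n$ converges to an entire function $F$ with
$|F(z)|\le(1+M)(1+|z|)^2e^{|\Im z|}$. Thus $F$ has bandwidth $1$, and
$\sup_{\R^K}|F-f|\le\lim_n\omega_n\epsilon_n$. Apply \eqref{eq:beta}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Take any sequence of horizons, budgets and safe charges with $m\to\infty$. By
\eqref{eq:gf} and Lemma~\ref{lem:growth}, Lemma~\ref{lem:normal} applies with
$\omega=\sqrt d/s$ and $\epsilon=b+1/d$. It gives $\liminf b\sqrt d\ge s\beta_K$. Now
use $d\sim\log_2\log m$ and let $s\uparrow1/\sqrt2$.
\end{proof}

The proof used only means within $O(\sqrt{\log\log T/T})$ of $1/2$. The lower bound
therefore remains true if all response probabilities are known to lie in a fixed
neighborhood of $1/2$.

\section{A charge that attains the bound}\label{sec:upper}

\subsection{Estimating a monomial at all stopping times}
Multiplying a predictable increment by a fresh observation multiplies its mean by an
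unknown parameter, and does so at every stopping time. The product is no longer
predictable. To repeat the operation, we first spread the product over the next block
of updates. This introduces a lag, which the next lemma controls with a rapidly
decreasing sequence of block lengths.

Write $\|\cdot\|_r$ for the $L^r$ norm of a random variable. We use the
Burkholder--Doob inequality \cite{Bur}: if $M$ is a martingale with $M_0=0$ and
$r\ge2$, then $\|\max_t|M_t|\|_r\le r\|\{\sum_t(M_t-M_{t-1})^2\}^{1/2}\|_r$.

\begin{lemma}[Tracking a monomial]\label{lem:track}
Let $d\ge3$, $r:=2d+2$, $B:=e^{d^2}$ and $T\ge B^{10\cdot2^d}$. Let
$\zeta_1,\zeta_2,\ldots$ be identically distributed vectors in $\R^K$, adapted to a
filtration and each independent of its past. Suppose that they have mean $y$ and that
$\|\zeta_{t,k}-y_k\|_r\le r\sqrt T$. Let $\chi$ be deterministic, with $\chi(0)=0$ and
$|\chi(t)-\chi(t-1)|\le B/T$.

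For each $|\alpha|\le d$ there is a process $Z^\alpha$ with $Z_0^\alpha=0$, where
$Z_t^\alpha$ is a function of $\zeta_1,\dots,\zeta_t$ that does not depend on their
law, such that for every stopping time $0\le\tau\le T$,
\[
|\E\{Z^\alpha_\tau-y^\alpha\chi(\tau)\}|\le\frac{4d}B(1+|y|)^d,\qquad
\Bigl\|\max_{t\le T}|Z_t^\alpha|\Bigr\|_2\le B^{5\cdot2^d}(1+|y|)^d .
\]
\end{lemma}
\begin{proof}
Define $\gamma_0:=1$ and, for $1\le i\le d$,
\[
c_i:=(1+1/d)(\gamma_{i-1}+1),\qquad\gamma_i:=\gamma_{i-1}+c_i+1,\qquad
n_i:=\lfloor TB^{-2c_i}\rfloor .
\]
Then $\gamma_i+2\le(2+1/d)(\gamma_{i-1}+2)$, so
$c_i\le\gamma_i\le3\sqrt e\,2^d\le5\cdot2^d$. In particular $n_i\ge1$ and
$B^{c_i}\le\sqrt{T/n_i}\le\sqrt2B^{c_i}$.

Write $y^\alpha=y_{k_1}\cdots y_{k_j}$ and start with $Z^{(0)}:=\chi$. Given
$Z^{(i-1)}$, let $\bar Z^{(i)}$ vanish on $[0,n_i]$, equal $Z^{(i-1)}_{(l-1)n_i}$ at time
$ln_i$ for each $l\ge1$, and be linear in between. Its increments are predictable. Set
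\[
Z_t^{(i)}:=\sum_{u\le t}\bigl(\bar Z^{(i)}_u-\bar Z^{(i)}_{u-1}\bigr)\zeta_{u,k_i},
\qquad Z^\alpha:=Z^{(j)}.
\]

We claim that, for $u\ge0$ and $1\le n\le T$,
\begin{equation}\label{eq:osc}
\Bigl\|\max_{0\le t\le n}|Z^{(i)}_{u+t}-Z^{(i)}_u|\Bigr\|_r
\le B^{\gamma_i}(1+|y|)^i\sqrt{n/T}.
\end{equation}
This is clear for $i=0$. If it holds for $i-1$, each increment of $\bar Z^{(i)}$ has
$L^r$ norm at most $\eta:=B^{\gamma_{i-1}}(1+|y|)^{i-1}(n_iT)^{-1/2}$. Split
$\zeta_{u,k_i}$ into its mean and its centered part. Over $n$ steps, the mean
contributes at most $n\eta|y|$ in $L^r$. By independence and the inequalities of
Burkholder--Doob and Minkowski, the centered part contributes at most
$r^2\eta\sqrt{nT}$. The sum is at most
\[
r^2B^{\gamma_{i-1}}\sqrt{T/n_i}\,(1+|y|)^i\sqrt{n/T}.
\]
Since $\sqrt2r^2\le B$, this proves \eqref{eq:osc}. Taking $u=0$ and $n=T$ gives the
second assertion of the lemma.

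Next consider the lag $|Z_t^{(i-1)}-\bar Z_t^{(i)}|$. It is at most twice the largest
deviation of $Z^{(i-1)}$, within a block of length $n_i$, from its value at the start of
that block. At most $2T/n_i$ blocks meet $[0,T]$. Hence \eqref{eq:osc} gives
\begin{align*}
\E\max_{t\le T}|Z_t^{(i-1)}-\bar Z_t^{(i)}|
&\le4B^{\gamma_{i-1}}(1+|y|)^{i-1}(n_i/T)^{1/2-1/r}\\
&\le4B^{-1}(1+|y|)^{i-1},
\end{align*}
because $c_i(1-2/r)=\gamma_{i-1}+1$. The process $Z^{(i)}-y_{k_i}\bar Z^{(i)}$ is a
martingale, so
\[
|\E Z_\tau^{(i)}-y_{k_i}\E Z_\tau^{(i-1)}|\le4B^{-1}(1+|y|)^i .
\]
Multiply by $|y_{k_{i+1}}\cdots y_{k_j}|$ and sum over $i$.
\end{proof}

\subsection{From bandwidth to degree}
We will center polynomials at the observed dose means. The centering error has
sub-Gaussian tails, so an approximation under a Gaussian weight is enough.

\begin{lemma}[Weighted approximation]\label{lem:poly}
Fix $0<\kappa<\sqrt2$. There are $a\in(0,1)$ and $C$ such that the following holds for
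all large $d$. To each real $G$ of bandwidth $\kappa\sqrt d$ with $|G(y)|\le1+|y|$, one
can assign a real polynomial $q(y)=\sum_{|\alpha|\le d}c_\alpha y^\alpha$ with
\[
|G(y)-q(y)|\le Cd^{-3}e^{a|y|^2/2}\quad(y\in\R^K),\qquad\sum_\alpha|c_\alpha|\le e^{Cd}.
\]
Each coefficient is the integral of $G$ against a fixed Schwartz function.
\end{lemma}
\begin{proof}
Choose $s$ and $\gamma$ with $s^2>1/2$ and $s^2\kappa^2<\gamma<1$. Put $a:=1/(2s^2)$.
Let $\psi$ be a real Schwartz function of bandwidth $1$ with $\psi(0)=1$, and set
$\tilde G(y):=G(y)\psi(y/d^3)$. Then $|G(y)-\tilde G(y)|\le Cd^{-3}|y|(1+|y|)$. The
function $\tilde G$ has bandwidth $\kappa\sqrt d+1$ and $L^1$ norm at most $d^C$. By
Fourier inversion, it is a superposition of waves $e^{i\eta\cdot y}$ with
$s^2|\eta|^2\le\gamma d$, of total absolute mass at most $d^C$.

For one wave, put $\lambda:=s|\eta|$ and $w:=\eta\cdot y/\lambda$, so that
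$|w|\le|y|/s$. The Hermite generating function gives
\[
e^{i\eta\cdot y}=e^{-\lambda^2/2}\sum_{n\ge0}\frac{(i\lambda)^n}{n!}\He_n(w).
\]
For $n>d$ we have $\lambda^2\le\gamma n$, and so
$e^{-\lambda^2}\lambda^{2n}/n!\le(\gamma e^{1-\gamma})^n$. By \eqref{eq:cramer},
truncating the series at degree $d$ causes an error of at most
\[
e^{a|y|^2/2}\sum_{n>d}(\gamma e^{1-\gamma})^{n/2}.
\]
The sum is exponentially small in $d$. Integrate the truncations over $\eta$ and take
the real part to obtain $q$.

The first bound of the lemma follows, and it implies $|q|\le C$ on $[-1,1]^K$. For the
second, expand $q$ in products of Chebyshev polynomials. Each coefficient of this
expansion is at most $2^KC$, and the absolute coefficients of the $n$th Chebyshev
polynomial sum to at most $3^n$.
\end{proof}

\subsection{The corrected score}
Fix $\beta'>\beta_K$ and $0<\kappa<\sqrt2$. Constants may now depend on these choices.
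Put
\[
\ell:=\log_2\log m,\qquad d:=\lfloor\ell-\sqrt\ell\rfloor,\qquad
\omega:=\kappa\sqrt d,\qquad B:=e^{d^2}.
\]
For large $m$ we have $12d^22^d\le\log m$, that is,
\begin{equation}\label{eq:room}
B^{12\cdot2^d}\le\min(T,v).
\end{equation}

Let $n_0:=\lceil T/d^2\rceil$ and $t_l:=ln_0$. Sums over $l$ run over the at most $d^2$
indices $l\ge1$ with $t_l<T$. The hat functions
$\chi_l(t):=(1-|t-t_{l+1}|/n_0)_+$ vanish for $t\le t_l$. For $0\le t\le T$ they satisfy
\begin{equation}\label{eq:hats}
\sum_l\chi_l(t)\le1,\qquad\min(t,n_0)+\sum_lt_l\chi_l(t)=t .
\end{equation}

At update $t_l$, let $\hat\mu_l\in\R^K$ be the vector of observed dose means, and put
\[
x_l:=2\sqrt{t_l}\,\hat\mu_l,\qquad y_l:=2\sqrt{t_l}\,(\mu_{1:K}-\hat\mu_l).
\]
In both models, the coordinates of $y_l$ are independent and sub-Gaussian with variance
proxy $1$. Hence
\begin{equation}\label{eq:subg}
\E e^{a|y_l|^2/2}\le(1-a)^{-K/2},\qquad\E(1+|y_l|)^{2d}\le d^{Cd}.
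\end{equation}
The observable function $G_l(y):=F_\omega(x_l+y)-f(x_l)$ has bandwidth $\omega$ and is
bounded by $|y|+\beta'/\omega$. Lemma~\ref{lem:poly} gives a polynomial $q_l$ whose
coefficients $c_{l,\alpha}$ are $\cF_{t_l}$-measurable.

Given $\cF_{t_l}$, the vectors $\zeta_u:=2\sqrt{t_l}\,(X_{t_l+u,1:K}-\hat\mu_l)$ have
mean $y_l$ and satisfy the hypotheses of Lemma~\ref{lem:track}. Apply that lemma with
$\chi(u)=\chi_l(t_l+u)$. Call the resulting processes $Z_t^{l,\alpha}$, indexed by trial
time and equal to zero for $t\le t_l$. Define
\begin{equation}\label{eq:score}
\tilde Y_t:=\max_kU_{t\wedge n_0,k}-U_{t,0}
+\sum_l\Bigl\{\chi_l(t)\max_kU_{t_l,k}
+\frac{\sqrt{t_l}}2\sum_{|\alpha|\le d}c_{l,\alpha}Z_t^{l,\alpha}\Bigr\}.
\end{equation}
This process is adapted and uses no unknown parameter.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $\Delta_l:=f(x_l+y_l)-f(x_l)$, so that
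$t_l\mu_*-\max_kU_{t_l,k}=\sqrt{t_l}\,\Delta_l/2$. By \eqref{eq:hats},
\begin{align}
\tilde Y_t-t\delta_*={}&\bigl\{\max_kU_{t\wedge n_0,k}-(t\wedge n_0)\mu_*\bigr\}
-(U_{t,0}-t\mu_0)\notag\\
&+\sum_l\frac{\sqrt{t_l}}2
\Bigl\{\sum_\alpha c_{l,\alpha}Z_t^{l,\alpha}-\chi_l(t)\Delta_l\Bigr\}.\label{eq:error}
\end{align}
By Doob's inequality, the first term has maximum at most
$\sqrt{Kn_0}\le C\sqrt T/d$ in $L^2$. The control term has mean zero at every stopping
time $\tau\le T$.

For the $l$th summand, apply Lemma~\ref{lem:track} conditionally on $\cF_{t_l}$, at the
stopping time $(\tau-t_l)_+$. With \eqref{eq:subg}, this gives
\[
\Bigl|\E\Bigl\{\sum_\alpha c_{l,\alpha}Z_\tau^{l,\alpha}-\chi_l(\tau)q_l(y_l)\Bigr\}\Bigr|
\le d^{Cd}e^{-d^2}\le d^{-3}.
\]
By \eqref{eq:Fomega} and Lemma~\ref{lem:poly},
$|q_l(y_l)-\Delta_l|\le\beta'/\omega+Cd^{-3}e^{a|y_l|^2/2}$. Sum over $l$, using
\eqref{eq:hats} and \eqref{eq:subg}. Uniformly in $\mu$ and $\tau$,
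\[
|\E_\mu(\tilde Y_\tau-\tau\delta_*)|
\le b_T:=\frac{\sqrt T}2\Bigl(\frac{\beta'}{\kappa\sqrt d}+\frac Cd\Bigr).
\]
The charge $A_t:=\max_kU_{t,k}-U_{t,0}-\tilde Y_t+b_T$ is therefore safe, and its
overcharge is at most $2b_T$.

For the budget, combine \eqref{eq:error} with Doob's inequality, the bound
$|\Delta_l|\le|y_l|$, the second assertion of Lemma~\ref{lem:track}, and
\eqref{eq:subg}. The corrected score $Y_t=\tilde Y_t-b_T$ satisfies
\[
\Bigl\|\max_{1\le t\le T}|Y_t-t\delta_*|\Bigr\|_2
\le\sqrt T\,d^{Cd}B^{5\cdot2^d}\le\sqrt T\,B^{6\cdot2^d}.
\]
By \eqref{eq:room}, the charge has budget $v$. Since $d\sim\log_2\log m$, letting
$m\to\infty$, then $\beta'\downarrow\beta_K$ and $\kappa\uparrow\sqrt2$, completes the
proof.
\end{proof}

\section{Limitations and extensions}

\paragraph{Practical size of the gain.}
Theorem~\ref{thm:main} is asymptotic, and the construction needs horizons far beyond
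those of clinical trials. It shows that the lower bound is sharp. We do not propose it
for use.

\paragraph{Number of doses.}
The number $K$ is fixed. We identify $\beta_K$ with a classical constant only for
$K=2$. For larger $K$ it is specified by \eqref{eq:beta}, and its growth in $K$ is not
determined here.

\paragraph{Gaussian outcomes.}
We assume independent arms with a known common variance. For budgets $T<v<\infty$, the
upper bound in \eqref{eq:main} still holds, but we do not claim that it is sharp.

\paragraph{Bias and testing.}
Our results concern the bias guarantee of \cite{source}, on the cumulative scale. They
do not address the bias of the ratio $Y_\tau/\tau$ or the power of the GO rule. We also
do not require a charge to be exactly unbiased at ties. Adding that requirement leaves
the lower bound valid, but the upper bound would need a new argument.

\section{Conclusion}
With binary outcomes and a fixed number of doses, the least overcorrection of the
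winner's curse depends on the guarantee. It is bounded if one fixed look is protected,
and at least of order $\sqrt T$ if the corrected error must be a supermartingale. If
the guarantee is absence of optimism at every stopping time, it is asymptotic to
\[
\beta_K\sqrt{\frac T{2\log_2\log T}} .
\]
The selection premium can thus be improved in order, though by no more than a factor of
order $\sqrt{\log\log T}$ when response probabilities stay away from $0$ and $1$. For
both binary and Gaussian outcomes, Corollary~\ref{cor:cost} shows that any such
improvement is paid for by a doubly exponential increase in mean squared error. Among
charges whose mean squared error is $O(T)$, the order $\sqrt T$ is the best possible.

\begin{thebibliography}{99}\small
\bibitem{BC} S.~Blumenthal and A.~Cohen. Estimation of the larger of two normal means.
\emph{J. Amer. Statist. Assoc.} 63:861--876, 1968.
\bibitem{Bur} D.~L. Burkholder. Sharp inequalities for martingales and stochastic
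integrals. \emph{Ast\'erisque} 157--158:75--94, 1988.
\bibitem{CL} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials
and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39:1012--1041, 2011.
\bibitem{premium} V.~H. de la Pe\~na, F.~Lin and V.~K. de la Pe\~na. A selection premium
decomposition for the expected maximum of random walks. arXiv:2602.19481, 2026.
\bibitem{source} V.~K. de la Pe\~na, F.~Lin, D.~Alemayehu and V.~H. de la Pe\~na.
Mitigating the winner's curse while controlling multiplicity: e-process methods for
anytime-valid inference in dose-ranging trials. arXiv:2607.07699, 2026.
\bibitem{DSH} A.~Derumigny and J.~Schmidt-Hieber. On lower bounds for the bias-variance
trade-off. \emph{Ann. Statist.} 51:1510--1533, 2023.
\bibitem{HJL} J.~Hartline, A.~Johnsen and Y.~Li. Benchmark design and prior-independent
optimization. arXiv:2001.10157, 2020.
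\bibitem{HP} K.~Hirano and J.~R. Porter. Impossibility results for nondifferentiable
functionals. \emph{Econometrica} 80:1769--1790, 2012.
\bibitem{Hor} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential
Operators I}. Springer, second edition, 1990.
\bibitem{Ind} J.~Indritz. An inequality for Hermite polynomials.
\emph{Proc. Amer. Math. Soc.} 12:981--983, 1961.
\bibitem{Kot} W.~Kot{\l}owski. On minimaxity of Follow the Leader strategy in the
stochastic setting. \emph{Theoret. Comput. Sci.} 742:50--65, 2018.
\bibitem{LNS} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm
of a regression function. \emph{Probab. Theory Related Fields} 113:221--253, 1999.
\bibitem{Lub} D.~S. Lubinsky. On the Bernstein constants of polynomial approximation.
\emph{Constr. Approx.} 25:303--366, 2007.
\bibitem{RRLK} A.~Ramdas, J.~Ruf, M.~Larsson and W.~M. Koolen. Testing exchangeability:
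fork-convexity, supermartingales and e-processes. \emph{Internat. J. Approx. Reason.}
141:83--109, 2022.
\bibitem{SRR} J.~Shin, A.~Ramdas and A.~Rinaldo. Are sample means in multi-armed bandits
positively or negatively biased? \emph{NeurIPS}, 2019. arXiv:1905.11397.
\bibitem{Sze} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical
Society, fourth edition, 1975.
\bibitem{VC} R.~S. Varga and A.~J. Carpenter. On the Bernstein conjecture in
approximation theory. \emph{Constr. Approx.} 1:333--348, 1985.
\end{thebibliography}
\end{document}
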